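\documentclass{article}
\usepackage{amsmath, amssymb, bm, appendix, amsthm, enumerate, hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\mathrm{hw}}
\newcommand{\cg}{\mathrm{cg}}

\title{Sharp bounds on the covariance distortion of coarse-grained Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coarse-grained Hawkes process is a count model for self-exciting events aggregated over time intervals and spatial cells. Its known error bounds concern a fixed kernel and shrinking bins. We ask how far they extend to guarantees at every bin size and every branching ratio $\alpha<1$. We measure accuracy by the distortion, the ratio between the largest and smallest factors by which a model misstates the variance of a linear statistic of the counts.
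For temporal aggregation with a completely monotone kernel, the distortion is at most $3$, and no choice of nonnegative excitation coefficients has a smaller worst case.
For spatial aggregation, no constant bound is possible. For a suitable Gaussian kernel oblique to a periodic $4\times4$ grid, every linear self-exciting model on the cells has distortion at least $(1-\alpha)^{-2}/121$. Independent Poisson counts already attain this order.
More generally, we consider a constant background, a nonincreasing temporal kernel, and a Gaussian scale mixture that is isotropic or oblique to a large periodic square grid. We find both the distortion of coarse-graining and the least achievable distortion, up to constants depending on the orientation. Averaging with the stationary within-cell density can lose a factor of order $(1-\alpha)^{-1}$ even for isotropic kernels, whereas a tent-shaped density attains the optimal order for each kernel. In an explicit near-critical Gaussian regime, the same change reduces the population bias of the moment estimator of the triggering range from an unbounded factor to a bounded one.
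\end{abstract}

\section{Introduction}
Earthquakes and many other events trigger further events nearby. The Hawkes process \cite{hawkes} and its spatio-temporal versions \cite{ogata} describe this mechanism through exact times and locations. When only counts in time intervals and spatial cells are recorded, one can impute the missing events \cite{shlomovich}, work with the aliased spectrum of the counts \cite{cheysson}, or replace the process by a self-exciting model that lives on the bins. The binned Poisson and integer-valued autoregressive models \cite{kirchner} are of the last kind.

Koyama \cite{koyama} improved these models by averaging the temporal kernel over bins and retaining the excitation inside a bin. Uda and Koyama \cite{uk} extended the construction to space, where it requires a density for the unobserved position of an event in its cell. They bounded the errors of the mean and autocovariance as the bins shrink. They also showed that a density proportional to the stationary intensity makes the mean exact.

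Those theorems hold for a fixed kernel. Their constants grow when the kernel becomes narrow relative to the bins and when the branching ratio $\alpha$ approaches one. However, the experiments in \cite{uk}, run at $\alpha=0.9$, show good accuracy for coarse bins as well. This suggests that a guarantee might hold without any condition on the resolution. We show that such a guarantee exists in time, and we determine what remains of it in space.

We compare covariances through their distortion, the condition number of one covariance operator relative to the other. This is a classical measure of the cost of a misspecified covariance \cite{cleveland}. Our lower bounds apply to all linear models on the observed cells with nonnegative excitation and uncorrelated residuals. Such a model may be tuned to the true kernel, and it need not be local, separable or translation invariant.

We obtain three main results. The two spatial results assume a constant background and a periodic square grid.
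\begin{enumerate}[(i)]
\item For temporal aggregation and completely monotone kernels, the worst-case distortion of Koyama's model is exactly $3$. This is also the minimax value over all competing models.
\item For elliptical Gaussian scale mixtures whose long axis is parallel to neither a side nor a diagonal of the cells, we prove a lower bound for every model on a large grid. It reaches the order $(1-\alpha)^{-2}$, which is attained by ignoring excitation altogether.
\item For the same spatial kernels, including the isotropic ones, and for nonincreasing temporal kernels, the model of \cite{uk} attains this lower bound up to an orientation-dependent constant if its within-cell density is a tent function. With the stationary density it does not.
\end{enumerate}

Several ideas behind these results have precedents. The constant $3$ comes from the spectrum of a time-averaged random walk, whose correlations were computed by Working \cite{working}. Errors caused by placing narrow dispersal kernels on grids have been studied numerically in ecology \cite{slone,chipperfield}. The conflict between positivity and oblique anisotropy recalls the theorem of Motzkin and Wasow \cite{mw} on difference schemes, although that theorem concerns bounded stencils and ours allows arbitrary ones. Our spatial obstruction is a matrix version of the classical doubling inequality for characteristic functions \cite{feller}. Near-critical scaling limits of the unaggregated process are studied in \cite{gao}. We know of no earlier distortion bound for coarse-graining, nor of a lower bound on distortion for the whole class of models.

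Section~\ref{sec.hawkes} fixes the setting. Section~\ref{sec.cg} defines the models and states the bounds, and Section~\ref{sec.est} gives a consequence for parameter estimation. The longer proofs are in Appendix~\ref{app}.

\section{Spatio-temporal Hawkes processes}\label{sec.hawkes}
We use the temporal bin width as the unit of time and the side of a cell as the unit of length. All kernel classes below are closed under rescaling, so a bound that is uniform over a class is uniform over bin sizes. The spatial domain is the torus $A=(\mathbb{R}/m\mathbb{Z})^2$, divided into $d=m^2$ unit squares. The case $m=1$ is purely temporal aggregation.

Let $N$ be the stationary Hawkes process with conditional intensity
\[
\lambda(t,x)=\mu+\alpha\sum_{t_i<t}g(t-t_i)f(x-x_i),\qquad \mu>0,\quad 0<\alpha<1 .
\]
Here $g$ is the density of a delay $\tau>0$, and $f$ is the periodized density of a displacement $D\in\mathbb{R}^2$. We write
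\[
\eps=1-\alpha,\qquad \bar\lambda=\mu/\eps,\qquad \hat g(\omega)=\E e^{-\ii\omega\tau},\qquad \hat f(\xi)=\E e^{-\ii\xi\cdot D}.
\]
The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, $C$ is absolute or depends only on the constant $c_0$ in Eq.~\eqref{eq.q} below.

We assume throughout that $D$ is an elliptical Gaussian scale mixture:
\[
D=\sqrt V\,(\sigma_1Z_1v_1+\sigma_2Z_2v_2),\qquad \sigma_1\ge\sigma_2>0 .
\]
The vectors $v_1,v_2$ are orthonormal, $Z_1,Z_2$ are standard normal, $V>0$, and the three random variables are independent. This class contains the Gaussian kernels and the power laws $(|x|^2+c)^{-1-\nu}$ used for aftershocks \cite{ogata,uk}. The spreads along the long and short axes are measured by
\[
b_i=\E\min(1,V\sigma_i^2),\qquad i=1,2 .
\]
With $Q(\xi)=\sigma_1^2(\xi\cdot v_1)^2+\sigma_2^2(\xi\cdot v_2)^2$, we have $\hat f(\xi)=\E e^{-VQ(\xi)/2}>0$ and
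\begin{equation}\label{eq.psi}
\psi(\xi):=1-\hat f(\xi)\asymp\E\min(1,VQ(\xi))\ge b_2\min(1,|\xi|^2).
\end{equation}

We call $f$ \emph{oblique} if $v_1$ is parallel to neither a side nor a diagonal of the cells. After exchanging the coordinates if necessary, $v_1$ is then perpendicular to
\[
\xi^*=(\pi,\pi\gamma)\quad\text{for some }0<|\gamma|<1,
\]
and we set $\delta=\min(|\gamma|,1-|\gamma|)$. For an isotropic kernel, that is, when $\sigma_1=\sigma_2$, the direction $v_1$ is arbitrary. We count such a kernel as oblique with $\gamma=\delta=1/2$.

Let $\bm X_n^{(\hw)}\in\mathbb{R}^d$ be the vector of counts in the $n$-th temporal bin. We recall its spectrum. For $h\in L^1\cap L^2$, the standard covariance formula \cite{hawkes,bmr} (see also \cite[Appendix~B]{uk}) reads
\[
\operatorname{Var}\int h\,dN=\bar\lambda\,\|(I-\mathcal K)^{-1}h\|_2^2,\qquad \mathcal Kh(t,x)=\alpha\,\E h(t+\tau,x+D).
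\]
Put $\omega_j=\omega+2\pi j$, $w(\omega)=4\sin^2(\omega/2)/\omega^2$ and $w(\xi)=w(\xi_1)w(\xi_2)$. Then $w(\omega)\ge4/\pi^2$ for $|\omega|\le\pi$, and
\begin{equation}\label{eq.w}
\sum_{j\in\mathbb{Z}}w(\omega_j)=1,\qquad \sum_{j\in\mathbb{Z}}w(\omega_j)^2=\rho(\omega):=\frac{2+\cos\omega}{3}.
\end{equation}
The spectral density matrix $S_{\hw}(\omega)$ of $\bm X^{(\hw)}$ is diagonalized by the plane waves $u_\xi=(e^{\ii\xi\cdot i})_{i\in(\mathbb{Z}/m\mathbb{Z})^2}$, where $\xi\in\Xi_m=(2\pi/m)\mathbb{Z}^2\cap(-\pi,\pi]^2$. Parseval's identity, applied to step functions $h$, gives the eigenvalues $\bar\lambda s_{\hw}(\omega,\xi)$, where
\begin{equation}\label{eq.shw}
s_{\hw}(\omega,\xi)=\sum_{j\in\mathbb{Z}}\sum_{k\in\mathbb{Z}^2}\frac{w(\omega_j)\,w(\xi+2\pi k)}{|1-\alpha\hat g(\omega_j)\hat f(\xi+2\pi k)|^2}.
\end{equation}
For $m=1$ this is the aliasing formula of \cite{cheysson}. The function $s_{\hw}$ is continuous and periodic on $\mathbb{R}^3$, does not depend on $m$, and takes values in $[1/4,\eps^{-2}]$.

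\section{Spatio-temporal coarse-grained Hawkes processes}\label{sec.cg}

\subsection{Definitions}
We first describe the competing models.

\begin{dfn}\label{dfn.lattice}
A \emph{lattice Hawkes model} is a weakly stationary $\mathbb{R}^d$-valued sequence $\bm X$ with spectral density
\[
S_{\bm X}(\omega)=(I-\hat\Phi(\omega))^{-1}\Lambda\,(I-\hat\Phi(\omega)^*)^{-1},\qquad \hat\Phi(\omega)=\sum_{k\ge0}\Phi_ke^{-\ii k\omega}.
\]
The matrices $\Phi_k$ have nonnegative entries, their sum has spectral radius less than one, and $\Lambda$ is a positive diagonal matrix.
\end{dfn}

This class includes the stationary binned Poisson model. It also includes the stationary processes of \cite[Definition~1]{uk}, even if their excitation matrices are replaced by arbitrary subcritical nonnegative ones.

The coarse-grained process $\bm X^{(\cg)}$ of \cite{uk} can be described by rounding. We use in every cell the density $p(y_1)p(y_2)$, where $p$ is a density on $[0,1]$ symmetric about $1/2$. Let $Y$ have this product density and let $U$ be uniform on $[0,1]$, with $U,Y,\tau,D$ independent. Put $J=\lfloor Y+D\rfloor\in\mathbb{Z}^2$. Then $\Phi_k=\phi_kF$, where
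\[
\phi_k=\alpha\Pr(\lfloor U+\tau\rfloor=k),\qquad F_{il}=\Pr(J\equiv i-l \bmod m).
\]
Since $F$ is doubly stochastic, the mean count is $\bar\lambda$ for every $p$, and $\Lambda=\bar\lambda I$. The eigenvalues of the spectral density are $\bar\lambda s_{\cg}(\omega,\xi)$, where
\[
s_{\cg}=|1-\alpha G(\omega)\hat F(\xi)|^{-2},\qquad G(\omega)=\E e^{-\ii\omega\lfloor U+\tau\rfloor},\qquad \hat F(\xi)=\E e^{-\ii\xi\cdot J}.
\]
The function $\hat F$ is real because $J$ is symmetric.

Let $q(r)=\Pr(Y_1\le r)$. Most of our spatial results assume that
\begin{equation}\label{eq.q}
q(r)\ge c_0r^2\qquad(0\le r\le1/2)
\end{equation}
for some $c_0>0$. Two densities satisfy this with $c_0=2$. One is the \emph{uniform} density $p=1$, which in our setting is the stationary-intensity choice of \cite{uk}. The other is the \emph{tent} density $p(y)=4\min(y,1-y)$.

\begin{dfn}
Let $r_-$ and $r_+$ be the infimum and supremum of
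\[
\operatorname{Var}\Bigl(\sum_{i,n}c_{i,n}X^{(\hw)}_{i,n}\Bigr)\Big/\operatorname{Var}\Bigl(\sum_{i,n}c_{i,n}X_{i,n}\Bigr)
\]
over nonzero finitely supported arrays $c$. The \emph{distortion} of $\bm X$ is $K(\bm X)=r_+/r_-$. We write $K_{\cg}=K(\bm X^{(\cg)})$, and $K_*$ for the infimum of $K(\bm X)$ over all lattice Hawkes models.
\end{dfn}

The spectral densities are continuous, so $r_\pm$ are the best constants such that $r_-S_{\bm X}(\omega)\preceq S_{\hw}(\omega)\preceq r_+S_{\bm X}(\omega)$ for all $\omega$. In particular,
\begin{equation}\label{eq.R}
K_{\cg}=\frac{\max R}{\min R},\qquad R=\frac{s_{\hw}}{s_{\cg}},\qquad R(0,0)=1,
\end{equation}
where the extrema are over $[-\pi,\pi]\times\Xi_m$. Independent Poisson counts with a common mean have distortion at most $4\eps^{-2}$, which serves as a baseline.

\subsection{Non-asymptotic analysis of the second-order moments}

\subsubsection{Temporal aggregation}
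We begin with $m=1$, where $\bm X^{(\cg)}$ is the process of \cite{koyama}, and write $R(\omega)=R(\omega,0)$. A density is completely monotone if it is a mixture of exponential densities. The Omori kernel and its exponentially tapered form in \cite{uk} are examples.

\begin{thm}\label{thm.time}
Let $m=1$.
\begin{enumerate}[(i)]
\item For every completely monotone $g$ and every $\alpha\in(0,1)$,
\[
\frac{2+\cos\omega}{3}\le R(\omega)\le2\quad\text{for all }\omega,\qquad\text{and}\qquad K_{\cg}\le3 .
\]
\item If $g(t)=\beta e^{-\beta t}$ with $\beta=\eps^{-1/2}$, then $K_*\to3$ as $\alpha\to1$.
\end{enumerate}
Consequently $\sup K_*=\sup K_{\cg}=3$, where the suprema are over $\alpha$ and completely monotone $g$.
\end{thm}

Appendix~\ref{app.time} contains the proof. Temporal coarse-graining is thus exactly minimax for this class of kernels. The bound also has a direct meaning for prediction.

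\begin{cor}
Let $m=1$ and let $g$ be completely monotone. Predict a finite linear combination of counts from finitely many counts, using the best linear predictor of the coarse-grained model. Its true mean squared error is at most $4/3$ times that of the true best linear predictor.
\end{cor}
\begin{proof}
The two means agree. By Cleveland's inequality \cite{cleveland}, if the ratio of two squared Hilbert norms lies in $[r_-,r_+]$, then projection in the wrong norm increases the squared error by a factor at most $(r_++r_-)^2/(4r_+r_-)$. This is at most $4/3$ when $r_+/r_-\le3$.
\end{proof}

Some restriction on the shape of $g$ is needed. If $g$ is uniform on $[3/2-\eps,3/2+\eps]$ with $\eps<1/2$, then $\hat g(4\pi/3)=1-O(\eps^2)$ and $G(4\pi/3)=-1/2$. Hence $K_{\cg}\gtrsim\eps^{-2}$ for this kernel.

\subsubsection{Spatial aggregation}
In space there is an obstruction that applies to every model.

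\begin{thm}\label{thm.lower}
Let $f$ be oblique and let $g$ be arbitrary. For all $m$ larger than a threshold depending on $\alpha$ and the law of $D$,
\[
K_*\gtrsim\delta^4\left(\frac{\eps+b_1}{\eps+b_2}\right)^2 .
\]
\end{thm}
\begin{proof}
Let $\bm X$ be a lattice Hawkes model and put $\|u\|_{\bm X}^2=u^*S_{\bm X}(0)^{-1}u$. Inverting the inequalities between the spectral densities gives
\[
\frac{r_-d}{\bar\lambda s_{\hw}(0,\xi)}\le\|u_\xi\|_{\bm X}^2\le\frac{r_+d}{\bar\lambda s_{\hw}(0,\xi)},\qquad\xi\in(2\pi/m)\mathbb{Z}^2 .
\]
By Lemma~\ref{lem.double}, $\|u_{2\xi}\|_{\bm X}\le4\|u_\xi\|_{\bm X}+3\|u_0\|_{\bm X}$. Since $s_{\hw}(0,0)=\eps^{-2}$, we obtain
\begin{equation}\label{eq.key}
\sqrt{K_*}\ \ge\ \frac{s_{\hw}(0,2\xi)^{-1/2}}{4s_{\hw}(0,\xi)^{-1/2}+3\eps},\qquad\xi\in\Xi_m .
\end{equation}
The right-hand side is positive, continuous in $\xi$ and independent of $m$. It therefore suffices to bound it at $\xi^*$.

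Since $\xi^*\perp v_1$, we have $Q(\xi^*)\le2\pi^2\sigma_2^2$. The term $k=0$ in Eq.~\eqref{eq.shw} gives
\begin{equation}\label{eq.peak}
s_{\hw}(0,\xi^*)^{-1/2}\le w(\xi^*)^{-1/2}\bigl(\eps+\psi(\xi^*)\bigr)\lesssim\eps+b_2 .
\end{equation}
At $2\xi^*=(2\pi,2\pi\gamma)$, the only frequencies with nonzero weight in Eq.~\eqref{eq.shw} are $\zeta_l=(0,2\pi(\gamma+l))$, $l\in\mathbb{Z}$. They satisfy $Q(\zeta_l)\ge(2\pi\delta)^2\sigma_1^2/(1+\gamma^2)$. Using $1-\alpha\hat f\ge\max(\eps,\psi)$ and Eq.~\eqref{eq.psi}, we find
\begin{equation}\label{eq.trough}
s_{\hw}(0,2\xi^*)^{-1/2}\ge\inf_l\max(\eps,\psi(\zeta_l))\gtrsim\eps+\delta^2b_1 .
\end{equation}
Substitution into Eq.~\eqref{eq.key} proves the theorem.
\end{proof}

The proof compares two stripe patterns. Stripes parallel to the long axis have a large variance, because clusters stay inside a stripe. Nonnegative excitation then forces a large variance at twice the frequency. On the grid, the doubled pattern is a set of stripes parallel to a coordinate axis, and the true clusters cut across them.

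We next evaluate the coarse-grained process. Its distortion is governed by the probability that the model moves an offspring out of its parent's cell,
\[
\chi=\Pr(J\ne0).
\]

\begin{thm}\label{thm.cg}
Let $g$ be nonincreasing and let $p$ satisfy Eq.~\eqref{eq.q}. For every $m$ and every orientation of $f$, we have $R\gtrsim1$ and
\[
K_{\cg}\lesssim\left(\frac{\eps+\chi}{\eps+b_2}\right)^2 .
\]
If $f$ is oblique and $m$ is larger than a threshold depending on $\alpha$, $p$ and the law of $D$, then also
\[
K_{\cg}\gtrsim\delta^4\left(\frac{\eps+\chi}{\eps+b_2}\right)^2 .
\]
\end{thm}

This is proved in Appendix~\ref{app.space}. Neither bound involves the temporal scale. Combining the last two theorems separates the error that every model must make from the error due to the within-cell density.

\begin{cor}\label{cor.tent}
Let $g$ be nonincreasing, let $f$ be oblique, and let $m$ be sufficiently large. With constants depending only on $\delta$,
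\begin{align*}
K_{\cg}&\asymp\left(\frac{\eps+\E\min(1,\sqrt V\sigma_1)}{\eps+b_2}\right)^2&&\text{for the uniform density},\\
K_{\cg}&\asymp K_*\asymp\left(\frac{\eps+b_1}{\eps+b_2}\right)^2&&\text{for the tent density}.
\end{align*}
\end{cor}
\begin{proof}
By the symmetry of $p$,
\begin{equation}\label{eq.chi}
\chi_i:=\Pr(J_i\ne0)=\E q(|D_i|),\qquad\max(\chi_1,\chi_2)\le\chi\le\chi_1+\chi_2 .
\end{equation}
Given $V$, the coordinates $D_1,D_2$ are Gaussian, and the larger of their variances lies in $[V\sigma_1^2/2,V\sigma_1^2]$. For the uniform density $q(r)=\min(1,r)$, so $\chi\asymp\E\min(1,\sqrt V\sigma_1)$. For the tent density $q(r)\asymp\min(1,r^2)$, so $\chi\asymp b_1$. Now apply Theorems~\ref{thm.lower} and \ref{thm.cg} and the inequality $K_*\le K_{\cg}$.
\end{proof}

For a Gaussian kernel of small width $\sigma$, the uniform density gives the correct one-generation crossing probability, which is of order $\sigma$. However, the model then forgets that the offspring is still close to the boundary. Lineages therefore diffuse at a rate of order $\sigma$ instead of $\sigma^2$. The tent density restores the correct order, and its behavior at the boundary is necessary.

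\begin{cor}\label{cor.iff}
Fix a symmetric density $p$, not assumed to satisfy Eq.~\eqref{eq.q}. Then $K_{\cg}$ is bounded uniformly over $\alpha$, $m$, nonincreasing $g$ and isotropic Gaussian $f$ if and only if $q(r)/r^2$ is bounded above and away from zero on $(0,1/2]$.
\end{cor}
\begin{proof}
In this proof the constants may depend on $p$. If $q(r)\asymp r^2$, then $\chi\asymp b_1=b_2$ by Eq.~\eqref{eq.chi}, and Theorem~\ref{thm.cg} applies.

Conversely, take $m=2$, $\xi=(\pi,0)$ and $D=\sigma(Z_1,Z_2)$ with $\sigma\le1$. Then $1-\hat F(\xi)=2\Pr(J_1\text{ is odd})$, and Eq.~\eqref{eq.shw} gives
\[
\lim_{\alpha\to1}R(0,\xi)\asymp\sigma^{-4}\Pr(J_1\text{ is odd})^2 .
\]
Since $R(0,0)=1$, bounded distortion forces $\Pr(J_1\text{ is odd})\asymp\sigma^2$. This probability differs from $\chi_1$ by at most $\Pr(\sigma|Z_1|>1)=o(\sigma^2)$. Hence $\E q(\sigma|Z_1|)\asymp\sigma^2$ for small $\sigma$.

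Because $q$ is nondecreasing and bounded, it follows that $q(r)\le Cr^2$ for all $r$. For small $\sigma$ and any $L>0$ we then have
\[
c\sigma^2\le\E q(\sigma|Z_1|)\le q(L\sigma)+C\sigma^2\,\E[Z_1^2\bm 1_{|Z_1|>L}].
\]
Choosing $L$ large gives $q(r)\gtrsim r^2$ for small $r$. Monotonicity extends this to $(0,1/2]$.
\end{proof}

\subsection{Worst cases over spatial and temporal bin sizes}
The obstruction of Theorem~\ref{thm.lower} already occurs on sixteen cells.

\begin{cor}\label{cor.example}
Let $m=4$, $V=1$, $v_1=(-1,2)/\sqrt5$, $\sigma_1=1$ and $\sigma_2^2=\eps/100$. Then, for every $g$ and every $\alpha\in(0,1)$,
\[
\frac{1}{121(1-\alpha)^2}\le K_*\le\frac{4}{(1-\alpha)^2}.
\]
\end{cor}
\begin{proof}
Here $\xi^*=(\pi,\pi/2)\in\Xi_4$, $w(\xi^*)=32/\pi^4$ and $\psi(\xi^*)\le Q(\xi^*)/2<0.062\,\eps$. The first inequalities in Eqs.~\eqref{eq.peak} and \eqref{eq.trough} give
\[
s_{\hw}(0,\xi^*)^{-1/2}<1.86\,\eps,\qquad s_{\hw}(0,2\xi^*)^{-1/2}\ge1-e^{-2\pi^2/5}>0.98 .
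\]
By Eq.~\eqref{eq.key}, $\sqrt{K_*}>0.98/(10.44\,\eps)>1/(11\eps)$. Independent Poisson counts give the upper bound.
\end{proof}

With an exponential $g$, this example satisfies all the regularity assumptions of \cite{uk}. It does not contradict the theorems there, in which the cells eventually become small relative to $\sigma_2$.

Table~\ref{tab} collects the worst cases. For the isotropic entry with the uniform density, note that $\chi\lesssim\sqrt{b_2}$ by Jensen's inequality. Since $(\eps+\sqrt{b_2})/(\eps+b_2)\le1+1/(2\sqrt\eps)$, Theorem~\ref{thm.cg} gives $K_{\cg}\lesssim\eps^{-1}$. By Corollary~\ref{cor.tent}, this order is attained at $V=1$ and $\sigma_1=\sigma_2=\sqrt\eps$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}\hline
\textbf{Spatial kernels}&\textbf{Uniform density}&\textbf{Tent density}&\textbf{Best model}\\\hline
Isotropic&$(1-\alpha)^{-1}$&$1$&$1$\\
Elliptical&$(1-\alpha)^{-2}$&$(1-\alpha)^{-2}$&$(1-\alpha)^{-2}$\\\hline
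\end{tabular}
\caption{Exact order of the supremum of the distortion over $m$, nonincreasing temporal kernels, and Gaussian scale mixtures of the stated shape.}
\label{tab}
\end{table}

\section{Parameter estimation}\label{sec.est}
Distortion is a worst case over linear statistics, but the choice of density also affects the estimator of \cite[Section~4.1]{uk}. Let $\bm\Upsilon_n=\bm X_n^{(\hw)}-\bar\lambda\bm 1$. The population version of that estimator's loss, per cell and temporal bin, is
\[
\ell(\theta)=\frac1{d\bar\lambda}\E\Bigl|\bm\Upsilon_n-\sum_{k\ge0}\phi_k(\theta)F(\theta)\bm\Upsilon_{n-k}\Bigr|^2-\frac2d\log\det\bigl(I-\phi_0(\theta)F(\theta)\bigr).
\]
We consider the family $\theta=(\alpha,\bar\tau,\sigma)\in(0,1)\times(0,\infty)^2$, in which $\tau$ is exponential with mean $\bar\tau$ and $D=\sigma(Z_1,Z_2)$. The counts come from the Hawkes process with parameter $\theta_0=(\alpha_0,\bar\tau_0,\sigma_0)$ in the same family.

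\begin{thm}\label{thm.est}
There is an absolute constant $c>0$ with the following property. Suppose that $m\ge2$, $\sigma_0\le c$ and $m(1-\alpha_0+\bar\tau_0)\le c\sigma_0^2$. Then every $\theta$ with $\ell(\theta)\le\inf\ell+1$ satisfies
\[
\sigma\asymp\sigma_0^2\quad\text{for the uniform density},\qquad\sigma\asymp\sigma_0\quad\text{for the tent density}.
\]
\end{thm}

The proof is in Appendix~\ref{app.est}. In physical units, with cell side $\Delta x$, the uniform density leads to a triggering range of order $\sigma_0^2/\Delta x$. This is too small by the unbounded factor $\Delta x/\sigma_0$, although the parametric family is correct.

\section{Discussion}
Coarse-graining behaves differently in time and in space. In time, its worst-case distortion over completely monotone kernels is $3$ and cannot be lowered. In space, the error due to uniform averaging is avoidable. Within the setting of Corollary~\ref{cor.tent}, replacing the uniform density by a tent leaves only the order of distortion that every lattice Hawkes model must have. This replacement keeps the fine-grid bounds of \cite[Theorems~1 and 3]{uk}, which hold for any within-cell density. Doing substantially better for oblique kernels requires leaving the class of Definition~\ref{dfn.lattice}, for example through signed coefficients, correlated residuals or latent subcells.

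Our analysis has some restrictions. It treats second moments of unmarked processes with constant background on a periodic grid. With a varying background, the tent density need not preserve the mean exactly. The spatial lower bounds degenerate as the long axis approaches a side or a diagonal of the cells, and we do not determine the optimal distortion in those directions. Finally, Theorem~\ref{thm.est} concerns the population loss in one regime and does not describe sampling error.

\begin{appendices}
\section{Proofs}\label{app}

\subsection{Proofs for temporal aggregation}\label{app.time}
Suppose first that $\alpha g(t)=\sum_{l=1}^n\nu_l\beta_le^{-\beta_lt}$, where $0<\beta_1<\dots<\beta_n$ and $\nu_l>0$. Put $\beta_0=0$, $\nu_0=\eps$ and $E(y)=\int_0^1e^{-yu}du$. Define
\[
T(s)=\sum_{l=0}^n\frac{\nu_l}{s+\beta_l},\qquad \tilde T(s)=\sum_{l=0}^n\frac{\nu_lE(\beta_l)}{1-e^{-s-\beta_l}},\qquad P(\omega)=\frac{|\tilde T(\ii\omega)|^2}{|T(\ii\omega)|^2}.
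\]
If $\tau$ is exponential with rate $\beta$, then $\Pr(\lfloor U+\tau\rfloor>k)=E(\beta)e^{-\beta k}$. Therefore
\begin{equation}\label{eq.T}
1-\alpha\hat g(\omega)=\ii\omega T(\ii\omega),\qquad1-\alpha G(\omega)=(1-e^{-\ii\omega})\tilde T(\ii\omega).
\end{equation}
It follows that, for $0<\omega\le\pi$,
\begin{equation}\label{eq.RT}
R(\omega)=|\tilde T(\ii\omega)|^2\sum_{j}\frac{w(\omega_j)^2}{|T(\ii\omega_j)|^2},\qquad w(\omega)P(\omega)=\frac{|1-\alpha G(\omega)|^2}{|1-\alpha\hat g(\omega)|^2}.
\end{equation}
In particular, $P(0+)=1$.

\begin{lem}\label{lem.P}
On $(0,\pi]$, we have $\rho P\le R\le wP$. Moreover, $P(\omega)/\omega^2$ is nonincreasing and $P(\omega)$ is nondecreasing.
\end{lem}
\begin{proof}
On each interval $(\beta_{l-1},\beta_l)$, both $t\mapsto T(-t)$ and $t\mapsto\tilde T(-t)$ increase strictly from $-\infty$ to $\infty$. Denote their zeros there by $a_l$ and $\tilde a_l$. We first show that
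\begin{equation}\label{eq.interlace}
\beta_{l-1}<\tilde a_l\le a_l<\beta_l .
\end{equation}
The function $E$ is log-convex on $\mathbb{R}$, so $k_t(\beta)=E(\beta)/E(\beta-t)$ is nondecreasing in $\beta$ for $t>0$. Thus $(k_t(\beta)-k_t(t))/(\beta-t)\ge0$, and
\[
\tilde T(-t)=\sum_{l=0}^n\frac{\nu_lk_t(\beta_l)}{\beta_l-t}\ge k_t(t)\,T(-t).
\]
At $t=a_l$ this gives $\tilde T(-a_l)\ge0$, which proves Eq.~\eqref{eq.interlace}.

The functions $T$ and $\tilde T$ are rational in $s$ and $e^{-s}$, respectively, with numerators of degree at most $n$. We have therefore found all their zeros, and there are positive constants $C,\tilde C$ such that
\[
|T(\ii\omega)|^2=C\frac{\prod_{l=1}^n(a_l^2+\omega^2)}{\prod_{l=0}^n(\beta_l^2+\omega^2)},\qquad
|\tilde T(\ii\omega)|^2=\tilde C\frac{\prod_{l=1}^n(\cosh\tilde a_l-\cos\omega)}{\prod_{l=0}^n(\cosh\beta_l-\cos\omega)}.
\]
Pairing $a_l$ with $\beta_{l-1}$ shows that $|T(\ii\omega)|$ decreases in $|\omega|$. Pairing $a_l$ with $\beta_l$ shows that $|\omega T(\ii\omega)|$ increases. Since $|\omega_j|\ge\omega$,
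\[
\frac{\omega}{|\omega_j|}|T(\ii\omega)|\le|T(\ii\omega_j)|\le|T(\ii\omega)| .
\]
Insert these bounds into Eq.~\eqref{eq.RT}, and use Eq.~\eqref{eq.w} and $w(\omega_j)\omega_j^2/\omega^2=w(\omega)$. This gives $\rho P\le R\le wP$.

Pairing $\tilde a_l$ with $\beta_{l-1}$ shows that $|\tilde T(\ii\omega)|$ decreases on $(0,\pi]$. Hence $P/\omega^2$ is nonincreasing.

For the last assertion, fix $\omega\in(0,\pi)$ and put
\[
u(t)=\frac{2\omega}{t^2+\omega^2},\qquad v(t)=\frac{\sin\omega}{\cosh t-\cos\omega},\qquad h=u-v .
\]
Since $v$ decreases, $v(\tilde a_l)\ge v(a_l)$. Differentiating the product formulas gives
\begin{align}
(\log P)'(\omega)&=\sum_{l=0}^nh(\beta_l)-\sum_{l=1}^n\bigl(u(a_l)-v(\tilde a_l)\bigr)\nonumber\\
&\ge h(\beta_n)+\sum_{l=1}^n\bigl(h(\beta_{l-1})-h(a_l)\bigr).\label{eq.logP}
\end{align}
A direct calculation shows that
\[
h'(t)=\operatorname{Im}H(t+\ii\omega),\qquad H(s)=\frac2{s^2}-\frac1{\cosh s-1}.
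\]
The singularity of $H$ at zero is removable. Thus $H$ is holomorphic on the half-strip $\operatorname{Re}s\ge0$, $0\le\operatorname{Im}s\le\pi$, and it tends to zero at infinity. It is real on the left and lower edges. On the upper edge, $\cosh s$ is real and $\operatorname{Im}H(s)=\operatorname{Im}(2/s^2)\le0$. By the maximum principle, $h'\le0$. Since $h(\infty)=0$, every term in Eq.~\eqref{eq.logP} is nonnegative.
\end{proof}

\begin{lem}\label{lem.two}
On $(0,\pi]$, we have $wP\le2$.
\end{lem}
\begin{proof}
For $\beta\ge0$, let
\[
z_\beta=\frac{\ii\omega}{\beta+\ii\omega},\qquad\tilde z_\beta=\frac{(1-e^{-\ii\omega})E(\beta)}{1-e^{-\beta-\ii\omega}} .
\]
We claim that $|\tilde z_\beta|\le|z_\beta|$. Both sides equal one at $\beta=0$. For $\beta>0$,
\[
\frac{1}{\beta^2|z_\beta|^{2}}=\frac1{\omega^2}+\frac1{\beta^2},\qquad
\frac{1}{\beta^2|\tilde z_\beta|^{2}}=\frac1{4\sin^2(\omega/2)}+\frac1{4\sinh^2(\beta/2)} .
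\]
By the partial fraction expansion of $1/\sin^2$, the second expression minus the first is
\[
\sum_{j\ne0}(\omega+2\pi j)^{-2}+\sum_{j\ne0}(\beta+2\pi\ii j)^{-2}.
\]
By convexity, the first sum is at least $\sum_{j\ne0}(2\pi j)^{-2}$. The modulus of the second sum is at most this number, which proves the claim.

All $z_\beta$ lie in the closed first quadrant. Therefore Eq.~\eqref{eq.T} gives
\[
|1-\alpha G|\le\sum_l\nu_l|z_{\beta_l}|\le(\operatorname{Re}+\operatorname{Im})\sum_l\nu_lz_{\beta_l}\le\sqrt2\,|1-\alpha\hat g| .
\]
The assertion follows from Eq.~\eqref{eq.RT}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.time}]
(i) For a finite mixture, the two lemmas give $\rho\le\rho P\le R\le2$. The function $R$ is even and continuous, so it remains to show that $R(y)\le3R(x)$ for $x,y\in(0,\pi]$. There are three cases.

If $y\le x$, then $R(y)\le P(y)\le P(x)\le R(x)/\rho(x)\le3R(x)$.

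If $x\le\pi/2$, then $R(y)\le2\le3\rho(x)\le3R(x)$.

If $\pi/2<x<y$, then
\[
R(y)\le w(y)\frac{y^2}{x^2}P(x)\le\frac4{x^2}P(x)\le(2+\cos x)P(x)\le3R(x).
\]
Here we used $x^2(2+\cos x)\ge4$. This is clear for $x\ge2$, and it follows from $\cos x\ge1-x^2/2$ for $\sqrt2\le x\le2$.

For a general completely monotone $g$, approximate its mixing distribution weakly by finitely supported ones. Then $\hat g$ and $G$ converge pointwise. The denominators in Eq.~\eqref{eq.shw} are at least $\eps^2$, so $R$ also converges pointwise. All the inequalities for $R$ pass to the limit.

(ii) Put $\kappa=\eps\beta=\sqrt\eps$ and
\[
W(\omega)=\frac{s_{\hw}(\omega,0)}{\beta^2}=\sum_jw(\omega_j)\frac{1+\omega_j^2/\beta^2}{\kappa^2+\omega_j^2}.
\]
For a lattice Hawkes model, let $L(z)=1-\sum_{k\ge1}c_kz^k$ with $c_k=\Phi_k/(1-\Phi_0)$. Then $c_k\ge0$ and $\sum_kc_k<1$. The distortion is the ratio of the maximum to the minimum of $W(\omega)|L(e^{-\ii\omega})|^2$. By Eq.~\eqref{eq.w}, the minimum is at most
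\[
W(\pi)|L(-1)|^2\le4\left(\frac{\rho(\pi)}4+\frac1{\beta^2}\right)=\frac13+4\eps .
\]

For the maximum, we use $w(\omega)\ge1-\omega^2/12\ge\cos(\omega/2)$ on $[-\pi,\pi]$. With $z=e^{-\ii\omega}$,
\[
W(\omega)\ge\frac{w(\omega)}{\kappa^2+\omega^2}\ge\frac{w(\omega)^2}{\kappa^2+4\sin^2(\omega/2)}\ge\left|\frac{1+z}{2(1+\kappa-z)}\right|^2 .
\]
Apply the maximum modulus principle to $(1+z)L(z)/(2(1+\kappa-z))$ at the interior point $r=1-\sqrt\kappa$. Since $L(r)\ge1-r$, the maximum is at least $(1-\sqrt\kappa/2)^2/(1+\sqrt\kappa)^2$. Hence
\[
3\ge K_{\cg}\ge K_*\ge\frac{3}{1+12\eps}\left(\frac{1-\eps^{1/4}/2}{1+\eps^{1/4}}\right)^2 ,
\]
and the right-hand side tends to $3$.
\end{proof}

\subsection{Proofs for spatial aggregation}\label{app.space}
We begin with the inequality used in Theorem~\ref{thm.lower}. Powers of a vector are taken entrywise.

\begin{lem}\label{lem.double}
For every lattice Hawkes model $\bm X$ and every $u\in\mathbb{C}^d$ whose entries have modulus one,
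\[
\|u^2\|_{\bm X}\le4\|u\|_{\bm X}+3\|\bm 1\|_{\bm X}.
\]
\end{lem}
\begin{proof}
Let $B=\sum_k\Phi_k$, so that $\|u\|_{\bm X}=|\Lambda^{-1/2}(I-B)u|$. Fix $i$, and put $z_j=u_j/u_i$ and $M_r=1-\sum_jB_{ij}z_j^r$. Then $|M_r|=|((I-B)u^r)_i|$. Since $B_{ij}\ge0$,
\[
|M_2-2M_1+M_0|\le\sum_jB_{ij}|1-z_j|^2=2(\operatorname{Re}M_1-M_0).
\]
Thus $|M_2|\le4|M_1|+3|M_0|$ for each $i$. Because $\Lambda$ is diagonal, Minkowski's inequality gives the assertion.
\end{proof}

The next three lemmas estimate the factors in $R$.

\begin{lem}\label{lem.product}
Let $c>0$, $|z|\le1$ and $-1+c\le r\le1$. With constants depending only on $c$,
\[
|1-\alpha rz|\asymp\eps+(1-r)+|1-z| .
\]
\end{lem}
\begin{proof}
The upper bound follows from $1-\alpha rz=\eps+\alpha(1-r)+\alpha r(1-z)$. If $r<0$, the left-hand side is at least $c$ and the right-hand side is at most $5$. If $r\ge0$, then $|1-\alpha rz|\ge1-\alpha r\ge\max(\eps,1-r)$. In that case also $|1-z|\le|1-\alpha rz|+(1-\alpha r)\le2|1-\alpha rz|$.
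\end{proof}

\begin{lem}\label{lem.temporal}
Let $g$ be nonincreasing and put $\vartheta(\omega)=\E\min(1,|\omega|\tau)$. Then $|1-\hat g(\omega)|\asymp\vartheta(\omega)$ for all $\omega$, and $|1-G(\omega)|\asymp\vartheta(\omega)$ for $|\omega|\le\pi$.
\end{lem}
\begin{proof}
We may assume $\omega>0$. Both upper bounds follow from $|1-e^{-\ii x}|\le2\min(1,|x|)$. For $G$ we also use Jensen's inequality and $\E[\lfloor U+\tau\rfloor\mid\tau]=\tau$.

Since $g$ is nonincreasing, $\tau$ can be represented as uniform on $[0,\tau']$ for a random $\tau'$. With $x=\omega\tau'$,
\[
1-\hat g(\omega)=\E\left[1-\frac{\sin x}x\right]+\ii\,\E\left[\frac{1-\cos x}x\right].
\]
Both integrands are nonnegative, and their sum is at least a constant multiple of $\min(1,x)$. As $\tau'\ge\tau$, this gives $|1-\hat g|\gtrsim\vartheta$.

Finally, let $t$ be the fractional part of $\tau$. The number $z=\E[e^{-\ii\omega\lfloor U+\tau\rfloor}\mid\tau]$ is the linear interpolation of $e^{-\ii\omega\tau}$ between the adjacent integer delays. Hence
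\[
|z-e^{-\ii\omega\tau}|\le t(1-t)\omega^2/2,\qquad|z|^2=1-2t(1-t)(1-\cos\omega).
\]
For $\omega\le\pi$, the second identity yields $1-\operatorname{Re}z\ge2t(1-t)\omega^2/\pi^2$. Taking expectations gives $|G-\hat g|\le(\pi^2/4)\operatorname{Re}(1-G)$. Therefore $|1-\hat g|\le(1+\pi^2/4)|1-G|$.
\end{proof}

\begin{lem}\label{lem.spatial}
Assume Eq.~\eqref{eq.q}. Then $\chi\gtrsim b_1$. For $\xi\in[-\pi,\pi]^2$, we have $1+\hat F(\xi)\gtrsim1$, $1-\hat F(\xi)\le2\chi$, and
\[
\psi(\xi)+\chi_1\xi_1^2+\chi_2\xi_2^2\ \lesssim\ 1-\hat F(\xi)\ \lesssim\ \psi(\xi)+\chi|\xi|^2 .
\]
\end{lem}
\begin{proof}
Equation~\eqref{eq.q} implies $q(r)\gtrsim\min(1,r^2)$, so $\chi\gtrsim b_1$ by Eq.~\eqref{eq.chi}. The bound $1-\hat F\le2\chi$ is immediate. Since $|J-D|^2\le2$,
\[
|1-e^{\ii\xi\cdot J}|^2\le2|1-e^{\ii\xi\cdot D}|^2+4|\xi|^2\bm 1_{J\ne0}.
\]
Taking expectations proves the other upper bound.

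For the lower bounds, condition on $D$ and write $D=n+\eta$, where $n\in\mathbb{Z}^2$ and $|\eta_i|\le1/2$. The coordinates of $J-n$ are then independent. The $i$-th equals $\operatorname{sign}\eta_i$ with probability $q_i=q(|\eta_i|)\le1/2$, and it is zero otherwise. Let $n^{(i)}$ be the neighbor of $n$ in that direction. For $z\in\{1,-1\}$, put $h(x)=|z-e^{\ii\xi\cdot x}|$ and $M=\E[h(J)^2\mid D]$. Then
\[
M\ge\tfrac14h(n)^2,\qquad M\ge\tfrac12q_i\,h(n^{(i)})^2 .
\]
Since $(2/\pi)|\xi_i|\le|1-e^{\ii\xi_i}|\le h(n)+h(n^{(i)})$, it follows that $q_i\xi_i^2\lesssim M$. Moreover, $h(D)\le h(n)+|\eta_1\xi_1|+|\eta_2\xi_2|$ and $\eta_i^2\le q_i/c_0$. Therefore
\[
h(D)^2+q_1\xi_1^2+q_2\xi_2^2\lesssim M .
\]
Take expectations. For $z=-1$ we obtain $1\le1+\hat f\lesssim1+\hat F$. For $z=1$ we obtain $\psi+\sum_i\xi_i^2\,\E q_i\lesssim1-\hat F$.

It remains to show that $\chi_i\lesssim\E q_i$. By Eq.~\eqref{eq.chi}, $\chi_i\le\E q_i+\Pr(|D_i|>1/2)$. Given $V$, the variable $D_i$ is centered Gaussian with some variance $v$. Thus
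\begin{align*}
\Pr(|D_i|>1/2\mid V)&\le\min(1,4v)\lesssim1-e^{-2\pi^2v}\\
&=\E[1-\cos2\pi\eta_i\mid V]\lesssim\E[q_i\mid V].
\end{align*}
Averaging over $V$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.cg}]
Let $(\omega,\xi)\in[-\pi,\pi]^3$. Lemmas~\ref{lem.product}--\ref{lem.spatial} give
\begin{align}
s_{\cg}(\omega,\xi)&\asymp\bigl(\eps+\vartheta(\omega)+1-\hat F(\xi)\bigr)^{-2},\label{eq.cgorder}\\
s_{\hw}(\omega,\xi)&\asymp\sum_{j,k}w(\omega_j)w(\xi+2\pi k)\bigl(\eps+\vartheta(\omega_j)+\psi(\xi+2\pi k)\bigr)^{-2}.\label{eq.hworder}
\end{align}
Thus $R$ is comparable to a weighted average of the squares of
\[
\Gamma_{j,k}=\frac{\eps+\vartheta(\omega)+1-\hat F(\xi)}{\eps+\vartheta(\omega_j)+\psi(\xi+2\pi k)} .
\]
The term $(j,k)=(0,0)$ has weight at least $(4/\pi^2)^3$, and $\Gamma_{0,0}\gtrsim1$ by Lemma~\ref{lem.spatial}. Hence $R\gtrsim1$.

For the upper bound, note that $\vartheta(\omega_j)\ge\vartheta(\omega)$. If $k=0$, Lemma~\ref{lem.spatial} and Eq.~\eqref{eq.psi} give
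\[
\Gamma_{j,0}\lesssim1+\frac{\chi|\xi|^2}{\eps+b_2|\xi|^2}\lesssim1+\frac{\chi}{\eps+b_2}.
\]
If $k\ne0$, then $|\xi+2\pi k|\ge\pi$, so $\psi(\xi+2\pi k)\gtrsim b_2$. Together with $1-\hat F\le2\chi$, this gives the same bound for $\Gamma_{j,k}$. Since $b_2\le b_1\lesssim\chi$, we conclude that $R\lesssim((\eps+\chi)/(\eps+b_2))^2$. The upper bound on $K_{\cg}$ follows from Eq.~\eqref{eq.R}.

Now let $f$ be oblique. Lemma~\ref{lem.spatial} gives $1-\hat F(\xi^*)\gtrsim\gamma^2(\chi_1+\chi_2)\ge\delta^2\chi$. By Eqs.~\eqref{eq.peak} and \eqref{eq.cgorder},
\[
R(0,\xi^*)\gtrsim\delta^4\left(\frac{\eps+\chi}{\eps+b_2}\right)^2 .
\]
The function $R$ is continuous and does not depend on $m$. For large $m$, some $\xi\in\Xi_m$ therefore has $R(0,\xi)\ge R(0,\xi^*)/2$. Since $R(0,0)=1$, the lower bound follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.est}}\label{app.est}
The implicit constants below do not depend on $c\le1$. Let $\langle\cdot\rangle$ denote the uniform average over $[-\pi,\pi]\times\Xi_m$. Let $s_\theta$ be the function $s_{\cg}$ at parameter $\theta$, and put $R_\theta=s_{\hw}/s_\theta$.

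The first term of $\ell(\theta)$ equals $\langle R_\theta\rangle$. For each $\xi$, the function $1-\hat F(\xi)\sum_k\phi_kz^k$ has no zeros in the closed unit disc. The mean value property of its log-modulus shows that the second term, including its sign, equals $\langle\log s_\theta\rangle$. Hence
\[
\ell(\theta)=\langle R_\theta-\log R_\theta\rangle+\langle\log s_{\hw}\rangle .
\]

Let $\nu=1$ for the uniform density and $\nu=2$ for the tent density. In the present family, $\vartheta(\omega)\asymp\min(1,\bar\tau|\omega|)$ and $\chi_1=\chi_2\asymp\chi\asymp\min(1,\sigma)^\nu$. By Lemma~\ref{lem.spatial}, $1-\hat F(\xi)\asymp\chi|\xi|^2$ whenever $\sigma\le1$, $|\xi|\ge1$ or $\xi=0$. In each of these cases, Eq.~\eqref{eq.cgorder} becomes
\begin{equation}\label{eq.stheta}
s_\theta^{-1/2}\asymp1-\alpha+\min(1,\bar\tau|\omega|)+\min(1,\sigma)^\nu|\xi|^2 .
\end{equation}
For the true isotropic kernel, $\psi(\xi+2\pi k)\ge\psi(\xi)$. Equation~\eqref{eq.hworder} therefore gives
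\begin{equation}\label{eq.strue}
s_{\hw}^{-1/2}\asymp1-\alpha_0+\bar\tau_0|\omega|+\sigma_0^2|\xi|^2 .
\end{equation}
It follows that $R_{\theta_1}\asymp1$ for $\theta_1=(\alpha_0,\bar\tau_0,\sigma_0^{2/\nu})$. Every $\theta$ in the statement has $\ell(\theta)\le\ell(\theta_1)+1$, and so
\begin{equation}\label{eq.IS}
\langle R_\theta-\log R_\theta\rangle\lesssim1 .
\end{equation}

We have $x-\log x\ge x/2$ for $x>0$. The contribution of $\xi=0$ to Eq.~\eqref{eq.IS} thus yields $\int_1^\pi R_\theta(\omega,0)\,d\omega\lesssim m^2$. By Eqs.~\eqref{eq.stheta} and \eqref{eq.strue},
\begin{equation}\label{eq.nuisance}
1-\alpha+\min(1,\bar\tau)\lesssim m(1-\alpha_0+\bar\tau_0)\le c\sigma_0^2 .
\end{equation}
For $m\ge2$, at least half of the points of $\Xi_m$ satisfy $|\xi|\ge1$. By Eq.~\eqref{eq.IS}, there is a pair $(\omega,\xi)$ with $|\xi|\ge1$ at which $R_\theta-\log R_\theta\lesssim1$, and hence $R_\theta\asymp1$. At this pair,
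\[
1-\alpha+\min(1,\bar\tau|\omega|)+\min(1,\sigma)^\nu\asymp\sigma_0^2 .
\]
If $c$ is small enough, Eq.~\eqref{eq.nuisance} implies $\min(1,\sigma)^\nu\asymp\sigma_0^2$. Since $\sigma_0\le c$, a further decrease of $c$ forces $\sigma<1$. Therefore $\sigma\asymp\sigma_0^{2/\nu}$. \qed
\end{appendices}

\end{document}
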